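\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]

\def\a{\alpha}
\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}

\title{Sharp Error Bounds for Soft Aggregation with Limited Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We consider aggregation for discounted dynamic programming (DP) problems on a fine $d$-dimensional grid, with $m$ aggregate states and at most $k$ positive aggregation probabilities per state. The case $k=1$ is hard aggregation, and $k=d+1$ allows piecewise linear interpolation. We determine the smallest possible worst-case error for every $k$, within factors that depend only on $d$. For nonexpansive systems with normalized Lipschitz costs and discount factor $\a$, it is $\min\{1,\,m^{-1/d}(1-\a)^{-1/(2-2\theta)}\}$, where $\theta=\binom dk/\binom{2d}k$. Thus two positive probabilities per state lower the exponent of $1/(1-\a)$ from $1$, its value in the bound of Li and Bertsekas \cite{LB}, to less than $2/3$. About $\log_2\log_2\frac1{1-\a}$ of them give the square root dependence of unrestricted soft aggregation, in any dimension. We also obtain the sharp rate for arbitrary systems with a smooth optimal cost function.
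\end{abstract}

\section{The Aggregation Framework}

Our setting is an infinite horizon Markovian decision problem with discount factor $\a\in(0,1)$, whose states $i,j$ are the points of the grid
$$X=X_1^d\subset[0,1]^d,\qquad X_1=\{0,1/N,\ldots,1\}.$$
At state $i$, a control $u$ from a finite set $U(i)$ incurs an expected cost $g(i,u)$ and leads to $j$ with probability $p_{ij}(u)$. The optimal cost function $J^*$ is the fixed point of the Bellman operator
$$(TJ)(i)=\min_{u\in U(i)}\Big[g(i,u)+\a\sum_jp_{ij}(u)J(j)\Big].$$
We write $\tau=1/(1-\a)$. The coordinates of $z\in\mathbb R^d$ are $z^1,\ldots,z^d$, its Euclidean and maximum norms are $|z|$ and $|z|_\infty$, and $\|J\|=\max_i|J(i)|$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive factors that depend only on $d$.

Following \cite{Ber12,LB}, an aggregation architecture consists of a finite set $\mathcal A$ of aggregate states and two stochastic matrices:
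\begin{itemize}
\item[(a)] The matrix $D$ of \emph{disaggregation probabilities} $d_{xi}$, $x\in\mathcal A$, $i\in X$.
\item[(b)] The matrix $\Phi$ of \emph{aggregation probabilities} $\phi_{ix}$, $i\in X$, $x\in\mathcal A$.
\end{itemize}
The aggregate problem has the Bellman equation $r^*=DT\Phi r^*$, and $J^*$ is approximated by $\tilde J=\Phi r^*$. Let $Z_i$ be the random state obtained from $i$ by aggregating and then disaggregating, so that its distribution is row $i$ of $\Phi D$. Then $\tilde J$ is the unique fixed point of the contraction $\Phi DT$:
\begin{equation}\label{eq:fixed}
\tilde J(i)=\E\big[(T\tilde J)(Z_i)\big],\qquad i\in X.
\end{equation}

The \emph{footprint} of $x$ is the set $\{i\,|\,\phi_{ix}>0\}$. Extending a result of Tsitsiklis and Van Roy \cite{TvR} for disjoint footprints, Li and Bertsekas \cite{LB} showed that if
\begin{equation}\label{eq:cond}
d_{xi}>0\quad\hbox{implies}\quad\phi_{ix}>0,
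\end{equation}
then $\|\tilde J-J^*\|\le\tau\epsilon$, where $\epsilon$ is the largest variation of $J^*$ over a footprint. This bound permits the overlapping footprints of soft aggregation \cite{SJJ}, but it never favors them, since shrinking the footprints to a partition cannot increase $\epsilon$.

This raises the question of how much accuracy a given amount of overlap can buy. We speak of an \emph{$(m,k)$-architecture} if there are at most $m$ aggregate states and each state lies in at most $k$ footprints. Thus $m$ is the number of stored values, and $k$ is the number that are read to evaluate $\tilde J$ at one state. We look for an architecture that works well for all the problems in one of two classes:
\begin{itemize}
\item[(a)] \emph{The Lipschitz class $\cL$}: All states have the same control set. The successor state is $f(i,u,w)$, where $w$ is a finite-valued disturbance whose distribution depends only on $u$, and
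$$|f(i,u,w)-f(j,u,w)|\le|i-j|,\qquad |g(i,u)-g(j,u)|\le(1-\a)|i-j|.$$
The factor $1-\a$ is a normalization. With it, $T$ preserves $1$-Lipschitz functions, so $J^*$ is $1$-Lipschitz.
\item[(b)] \emph{The smooth class $\cS$}: The system and the costs are arbitrary, except that $J^*$ extends to a function on $[0,1]^d$ whose gradient is $1$-Lipschitz and has norm at most $1$.
\end{itemize}
In both classes $\epsilon$ is at most the largest diameter of a footprint, and the bound of \cite{LB} yields an error of order $\tau m^{-1/d}$.

The two extreme values of $k$ have a long history. The case $k=1$ is piecewise constant discretization; see Bertsekas \cite{Ber75}, and also Chow and Tsitsiklis \cite{CT} for complexity bounds in a model with transition densities. With $k=d+1$ one can interpolate over a triangulation, as in Davies \cite{Dav} and Munos and Moore \cite{MM}, which makes $\E Z_i=i$. Zhang and Gurvich \cite{ZG} use such moment matching within the aggregation framework. Pag\`es and Wilbertz \cite{PW} study it under the name of dual quantization, where it leads to the rate $m^{-2/d}$ for smooth functions. When $k\le d$, the identity $\E Z_i=i$ must fail at most states of a fine grid, and we are not aware of earlier results on what can be gained for $1<k\le d$.

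In this paper we settle all the cases. Let
\begin{equation}\label{eq:theta}
\theta=\binom dk\Big/\binom{2d}k\quad\hbox{if }k\le d,\qquad\theta=0\quad\hbox{if }k>d,\qquad\beta=\frac1{2(1-\theta)}.
\end{equation}
We show that for all $m$, $k$, $\a$, and all $N$ that are sufficiently large in terms of $d$, $m$, $\a$,
\begin{align}
\inf\ \sup_{\cL}\ \|\tilde J-J^*\|&\asymp\min\big\{1,\ \tau^\beta m^{-1/d}\big\},\label{eq:mainL}\\
\inf\ \sup_{\cS}\ \|\tilde J-J^*\|&\asymp\tau\,m^{-2(1-\theta)/d},\label{eq:mainS}
\end{align}
where the infima are over all $(m,k)$-architectures. Some values of $\beta$ are
$$\begin{array}{c|cccc}
&k=1&k=2&k=3&k=4\\ \hline
d=2&1&3/5&1/2&1/2\\
d=3&1&5/8&10/19&1/2\\
d\to\infty&1&2/3&4/7&8/15
\end{array}$$
Since $\beta-\frac12\le\theta\le2^{-k}$, we have $\tau^\beta\le2\sqrt\tau$ as soon as $k\ge\log_2\log_2\tau$, whatever the dimension.

The upper bounds (Prop.~\ref{prop:upper}) are attained by an explicit architecture with representative states, which satisfies condition \eqref{eq:cond}. The lower bounds (Prop.~\ref{prop:lower}) allow any $D$. We also show that under condition \eqref{eq:cond}, when $k\le d$, footprints of diameter $O(m^{-1/d})$ give the same order of error over $\cL$ as hard aggregation. Thus to profit from limited overlap, one must enlarge the footprints and accept a worse value of $\epsilon$.

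\section{The Error Bound}

We first bound the error in terms of the bias and the spread of the architecture,
$$b=\max_i|\E Z_i-i|,\qquad\sigma^2=\max_i\E|Z_i-i|^2.$$
This step uses known arguments. Part (a) below is the doubling of variables of Kuznetsov \cite{Kuz} and Crandall and Lions \cite{CL}, and part (b) is the contraction argument of Gordon \cite{Gor}.

\begin{proposition}[Error in Terms of Bias and Spread]\label{prop:moments}
For any architecture:
\begin{itemize}
\item[(a)] Every problem in $\cL$ satisfies $\|\tilde J-J^*\|\le\min\{\sqrt d,\ \tau b+\sigma\sqrt{2\tau}\}$.
\item[(b)] Every problem in $\cS$ satisfies $\|\tilde J-J^*\|\le\tau(b+\sigma^2/2)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) For $\lambda>0$, let $\psi(v)=\sqrt{\lambda^2+|v|^2}$ and $c=\tau\big(b+\sigma^2/(2\lambda)\big)$. Consider the closed set of functions $J$ such that
$$|J(i)-J^*(j)|\le\psi(i-j)+c,\qquad\hbox{for all }i,j.$$
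It contains $J^*$. For $J$ in this set, using the same control and disturbance at $i$ and $j$, we obtain
$$|(TJ)(i)-J^*(j)|\le(1-\a)|i-j|+\a\big(\psi(i-j)+c\big)\le\psi(i-j)+\a c.$$
The gradient and the Hessian of $\psi$ have norms at most $1$ and $1/\lambda$, so
$$\E\psi(Z_i-j)\le\psi(i-j)+b+\frac{\sigma^2}{2\lambda}=\psi(i-j)+(1-\a)c.$$
Hence $\Phi DT$ maps the set into itself, and the set contains $\tilde J$. Taking $i=j$ and the infimum over $\lambda$ gives the bound $\tau b+\sigma\sqrt{2\tau}$. The bound $\sqrt d$ follows in the same way, with $\psi$ replaced by the constant $\sqrt d$ and $c$ by $0$.

(b) We have $\|\tilde J-J^*\|\le\a\|\tilde J-J^*\|+\|\Phi DJ^*-J^*\|$, and the last term is at most $b+\sigma^2/2$ by Taylor's theorem.
\end{proof}

In part (a), the bias is multiplied by $\tau$ and the spread only by $\sqrt\tau$, so it pays to trade one for the other. We will round a state to a nearby point, and correct the resulting bias by a sequence of increasingly distant and increasingly unlikely alternatives. The right distances are as follows. For $k\le d$ and $0<h\le L$, let
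\begin{equation}\label{eq:scales}
R_l=h\,(L/h)^{\gamma_l/\gamma_k},\qquad\gamma_l=\binom{2d}l\Big/\binom dl,\qquad l=0,\ldots,k.
\end{equation}
Then $h\le R_0\le\cdots\le R_k=L$ and $R_0=h^{1-\theta}L^\theta$. Since $\gamma_{l+1}/\gamma_l=(2d-l)/(d-l)$, we also have
\begin{equation}\label{eq:rec}
R_l^{2d-l}=h^dR_{l+1}^{d-l},\qquad l=0,\ldots,k-1.
\end{equation}

\begin{proposition}[Randomized Rounding with $k$ Points]\label{prop:round}
Let $k\le d+1$, $0<h\le L\le1/(6k)$, and $\rho=h^{1-\theta}L^\theta$. There is a set $Y\subset[0,1]^d$ of at most $(8/h)^d$ points with the following property. For each $z\in[0,1]^d$, there is a random vector $Z$ with at most $k$ values, all in $Y$, such that
$$|\E Z-z|_\infty\le\rho^2/L,\qquad\E|Z-z|_\infty^2\le55\rho^2.$$
\end{proposition}

\begin{proof}
If $k=d+1$, we take the regular grid with spacing $1/\lceil1/h\rceil$, and write $z$ as a convex combination of at most $d+1$ vertices of its cell.

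Let $k\le d$, so that $\rho=R_0$, and put $s_l=R_l^2/R_{l+1}$ for $l<k$. By Eq.~\eqref{eq:rec},
$$R_l^{\,l}\,s_l^{\,d-l}=h^d,\qquad s_l\le h\le R_l.$$
For each set $I$ of $l<k$ coordinates, let $Y_I$ consist of the points of $[0,1]^d$ whose coordinates in $I$ are multiples of $R_l$ and whose other coordinates are multiples of $s_l$. It has at most $(2/R_l)^l(2/s_l)^{d-l}=(2/h)^d$ points. Let $Y$ be the union of these grids and their images under all combinations of the reflections $z^q\mapsto1-z^q$. Then $Y$ has at most $(8/h)^d$ points, and by symmetry we may assume that $z\in[0,\frac12]^d$.

\emph{Choice of the points.} Let $v_0=z$, and obtain $y_0\in Y_\emptyset$ by rounding every coordinate of $v_0$ down. In general, once $v_l$ and $y_l$ are defined, we write
$$v_l-y_l=\omega_le_{l+1},\qquad\omega_l=|v_l-y_l|_\infty,$$
with $e_{l+1}=0$ if $\omega_l=0$. We stop if $\omega_l=0$ or $l=k-1$. Otherwise $e_{l+1}\in[0,1]^d$ has a coordinate equal to $1$, whose index we call $q_{l+1}$.

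At the start of step $l\ge1$, each $e_a$ with $a\le l$ equals $1$ in coordinate $q_a$ and $0$ in coordinates $q_1,\ldots,q_{a-1}$. Because of this triangular structure, we can choose $t_{l1},\ldots,t_{ll}\in[2R_l,3R_l)$, in that order, so that the coordinates $q_1,\ldots,q_l$ of
$$v_l=y_0+\sum_{a=1}^lt_{la}e_a$$
are multiples of $R_l$. Since $3lR_l\le\frac12$, we have $v_l\in[0,1]^d$. We obtain $y_l\in Y_{\{q_1,\ldots,q_l\}}$ by rounding the other coordinates of $v_l$ down to multiples of $s_l$. Then $\omega_l<s_l$, and $v_l-y_l$ is nonnegative and vanishes in coordinates $q_1,\ldots,q_l$, so the triangular structure is maintained.

\emph{Choice of the probabilities.} Let $\kappa$ be the last step. Starting from any $\pi_\kappa>0$, define positive numbers $\pi_{\kappa-1},\ldots,\pi_0$ by
\begin{equation}\label{eq:back}
\pi_{a-1}\omega_{a-1}=\sum_{l=a}^\kappa\pi_lt_{la},\qquad a=\kappa,\ldots,1,
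\end{equation}
and scale all of them so that $\pi_0=1$. Keeping only the term $l=a$, we get $\pi_a\le\pi_{a-1}s_{a-1}/(2R_a)=\pi_{a-1}R_{a-1}^2/(2R_a^2)$, and hence
\begin{equation}\label{eq:pi}
\pi_a\le2^{-a}\rho^2/R_a^2\le2^{-a}.
\end{equation}
We may thus let $Z=y_l$ with probability $\pi_l$ for $l=1,\ldots,\kappa$, and $Z=y_0$ with the remaining probability. By Eq.~\eqref{eq:back},
$$\E Z-y_0=\sum_{a=1}^\kappa\pi_{a-1}\omega_{a-1}e_a-\sum_{l=1}^\kappa\pi_l\omega_le_{l+1}=(z-y_0)-\pi_\kappa\omega_\kappa e_{\kappa+1}.$$
Therefore either $\E Z=z$, or $\kappa=k-1$ and $|\E Z-z|_\infty\le\pi_{k-1}s_{k-1}\le\rho^2/L$. Finally, $|y_0-z|_\infty\le h\le\rho$, and for $l\ge1$ the coordinates of $y_l-z$ lie in $[-2h,3lR_l]$. From Eq.~\eqref{eq:pi}, we obtain
$$\E|Z-z|_\infty^2\le\rho^2+9\rho^2\sum_{l\ge1}l^22^{-l}=55\rho^2,$$
as required.
\end{proof}

\begin{proposition}[Error Bound with Limited Overlap]\label{prop:upper}
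Let $N$ be sufficiently large in terms of $d$, $m$, $\a$. For each of the two classes, there is an $(m,k)$-architecture that satisfies condition \eqref{eq:cond} and the corresponding bound:
\begin{itemize}
\item[(a)] $\|\tilde J-J^*\|\le\sqrt d\,\min\{1,\ 112\,k\,\tau^\beta m^{-1/d}\}$ for every problem in $\cL$.
\item[(b)] $\|\tilde J-J^*\|\lesssim\tau\,m^{-2(1-\theta)/d}$ for every problem in $\cS$.
\end{itemize}
For $k>d+1$, the architecture and the bounds for $k=d+1$ apply.
\end{proposition}

\begin{proof}
Let $k\le d+1$ and $h=8m^{-1/d}$, and suppose that $h\le L\le1/(6k)$. We move each point of the set $Y$ of Prop.~\ref{prop:round} to a nearest state. The resulting states, at most $m$ in number, are the aggregate states. Each of them aggregates and disaggregates to itself with probability $1$, so condition \eqref{eq:cond} holds. Every other state is aggregated with the probabilities of Prop.~\ref{prop:round}. For large $N$, we have
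$$b\le2\sqrt d\,\rho^2/L,\qquad\sigma\le8\sqrt d\,\rho.$$

(a) Let $L=h\tau^\beta$, which gives $\rho=L/\sqrt\tau$. If $L\le1/(6k)$, then $\tau b+\sigma\sqrt{2\tau}\le14\sqrt d\,L$, and Prop.~\ref{prop:moments}(a) applies. Otherwise, a single representative state gives an error of at most $\sqrt d\le6k\sqrt d\,L$.

(b) Let $L=1/(6k)$. If $h\le L$, Prop.~\ref{prop:moments}(b) gives an error $\lesssim\tau\rho^2\lesssim\tau h^{2(1-\theta)}$. Otherwise $m\lesssim1$, and a single representative state gives an error $\lesssim\tau$.
\end{proof}

\section{Sharpness of the Bound}

The lower bounds rest on two facts. The first is that no set of points improves on the tradeoff of Prop.~\ref{prop:round}. The second is that an architecture that is accurate throughout $\cL$ must have small bias and spread at a fixed fraction of the states. Since a Lipschitz cost penalizes a long jump only linearly, we measure the spread with the function
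$$\chi_L(r)=\begin{cases}r^2&\hbox{if }0\le r\le L,\\2Lr-L^2&\hbox{if }r>L.\end{cases}$$
This function is increasing, convex, and $2L$-Lipschitz, and $\min\{r^2,Lr\}\le\chi_L(r)\le r^2$. Moreover, $\chi_L(|v|)\le\sum_q\chi_L(|v^q|)$, because $\chi_L(\sqrt{\cdot}\,)$ is concave and vanishes at $0$.

\begin{proposition}[Limits of Rounding with $k$ Points]\label{prop:cover}
There is $c_0\in(0,1]$, depending only on $d$, with the following property. Let $Y\subset\mathbb R^d$ have at most $m$ points, let $h=m^{-1/d}$, and let $0<\rho\le L$. Assume that for each $z$ in a set $W$ of volume at least $5^{-d}$, there is a random vector $Z$ with at most $k$ values, all in $Y$, such that
\begin{equation}\label{eq:rep}
|\E Z-z|\le\rho^2/L,\qquad\E\chi_L(|Z-z|)\le\rho^2.
\end{equation}
Then:
\begin{itemize}
\item[(a)] $\rho\ge c_0h^{1-\theta}L^\theta$.
\item[(b)] If $k\le d$ and we always have $|Z-z|\le\rho$, then $(\rho/h)^{dk}(\rho/L)^{d-k+1}\ge c_0$.
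\end{itemize}
\end{proposition}

\begin{proof}
For $z\in W$, list the values of $Z$ as $y_0,\ldots,y_{k-1}$ in order of nondecreasing distance from $z$, with probabilities $p_0,\ldots,p_{k-1}$, repeating a value with probability $0$ if necessary. By Eq.~\eqref{eq:rep}, $|y_0-z|\le\rho$. Hence $m\rho^d\gtrsim1$, which proves (a) when $k>d$ or $L<h$. From now on, let $k\le d$.

\emph{Removal of crowded points.} Call $y\in Y$ crowded if some closed ball with center $y$ and radius $R\ge\rho$ contains more than $CmR^d$ points of $Y$, and choose one such ball for each crowded $y$. By the Vitali covering lemma, some disjoint subfamily covers the union of these balls once its radii are tripled. The radii in this subfamily satisfy $\sum R^d\le1/C$. We fix $C$, depending only on $d$, so that the union has volume at most $5^{-d}/2$, and we remove the union from $W$. For each remaining $z$, the point $y_0$ is not crowded. Summing over dyadic shells around such a point, we have for $d\ge2$ and $R\ge\rho$,
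\begin{equation}\label{eq:shell}
\sum_{\{y\in Y\,|\,|y-y_0|\le2R\}}\frac1{\max\{\rho,|y-y_0|\}}\lesssim mR^{d-1}.
\end{equation}

\emph{A volume estimate.} Fix any numbers $\rho\le R_1\le\cdots\le R_k=L$. Define the type of $z$ to be the least $a\in\{1,\ldots,k-1\}$ with $|y_a-z|>R_a$, or $a=k$ if there is none. Let $z$ have type $a$, and note that $|y_l-y_0|\le2|y_l-z|$ for all $l$.

For $l\ge a$ we have $\chi_L(|y_l-z|)\ge R_a|y_l-z|$. Thus Eq.~\eqref{eq:rep} yields
$$\Big|z-y_0-\sum_{l=1}^{a-1}p_l(y_l-y_0)\Big|\le\frac{\rho^2}L+2\sum_{l\ge a}p_l|y_l-z|\le\eta,\qquad\hbox{where }\eta=\frac{3\rho^2}{R_a}.$$
For $1\le l<a$ we have $|y_l-z|\le R_l\le L$, so $|y_l-y_0|\le2R_l$ and $p_l|y_l-y_0|^2\le4\rho^2$. It follows that
$$p_l|y_l-y_0|\le\lambda_l,\qquad\hbox{where }\lambda_l=\frac{4\rho^2}{\max\{\rho,|y_l-y_0|\}}\ge\frac23\eta.$$
Hence $z-y_0$ is within $\eta$ of a sum of $a-1$ line segments, of lengths at most $\lambda_1,\ldots,\lambda_{a-1}$, which are determined by $y_0,\ldots,y_{a-1}$. By cutting each segment into pieces of length at most $\eta$, we see that the set of such $z$ has volume
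$$\lesssim\eta^d\prod_{l=1}^{a-1}(1+\lambda_l/\eta)\lesssim\eta^{d-a+1}\prod_{l=1}^{a-1}\lambda_l.$$
We sum over $y_1,\ldots,y_{a-1}$ using Eq.~\eqref{eq:shell} (if $d=1$, then $a=1$ and there is no such sum), and then over the at most $m$ choices of $y_0$. This shows that the points of type $a$ lie in a set of volume $\lesssim V_a$, where
$$V_a=m^a\rho^{2d}R_a^{-(d-a+1)}\prod_{l=1}^{a-1}R_l^{d-1}.$$
Consequently, $V_a\gtrsim1$ for some type $a$ that occurs.

\emph{Choice of the radii.} For part (a) with $L\ge h$, we use the numbers \eqref{eq:scales}. If $\rho\ge R_0$ there is nothing to prove. Otherwise these numbers are admissible, and by Eq.~\eqref{eq:rec},
$$V_a=(\rho/R_0)^{2d}\prod_{l=0}^{a-1}\frac{R_l^{2d-l}}{h^dR_{l+1}^{d-l}}=(\rho/R_0)^{2d},\qquad a=1,\ldots,k.$$
Thus $\rho\gtrsim R_0=h^{1-\theta}L^\theta$. For part (b), we take $R_1=\cdots=R_{k-1}=\rho$. Then only type $k$ occurs, and $V_k=(\rho/h)^{dk}(\rho/L)^{d-k+1}$.
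\end{proof}

The second fact needs care, because the rounding errors at different states may cancel along a trajectory. To prevent this, we give the controller a choice of fair gambles. This produces a semiconvex function that nearly satisfies a sub-mean-value inequality with respect to every $Z_i$. We then count the points where this function can be touched from above, as in the Alexandrov--Bakelman--Pucci estimate and in Jensen's lemma \cite[Lemma~A.3]{CIL}.

\begin{proposition}[Accuracy Implies Small Bias and Spread]\label{prop:extract}
Let $0<L\le\frac12$ and $N\ge1000/L$. Assume that an architecture satisfies $\|\tilde J-J^*\|\le\delta$ for every problem in $\cL$, where $\delta=10^{-5}L/d$. Then at least $(N/5)^d$ states $i$ satisfy
$$|\E Z_i-i|\le\frac L{2\tau},\qquad\E\chi_L(|Z_i-i|)\le\frac{L^2}{2\tau}.$$
\end{proposition}

\begin{proof}
We will find at least $N/5$ values $t\in X_1$ such that every state $i$ with $i^1=t$ satisfies
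\begin{equation}\label{eq:coord}
\frac15\,|\E Z_i^1-t|+\frac1{20L}\,\E\chi_L(|Z_i^1-t|)\le\frac\delta\tau.
\end{equation}
The result then follows by doing the same for each coordinate, taking the Cartesian product of the $d$ sets of values, and adding the $d$ inequalities.

\emph{A family of problems.} For $\xi\in[0,1]$, let
$$G(t)=-\frac{\chi_L(|t-\xi|)}{2L},\qquad t\in\mathbb R.$$
This function is concave and $1$-Lipschitz, and $G(t)+t^2/(2L)$ is convex. A control specifies a zero mean distribution for $w$, with at most two values in $X_1\cup(-X_1)$, together with a vector $u_w\in X_1^{d-1}$ for each value. There are finitely many controls. The successor state and the cost are
$$f(i,u,w)=\big([i^1+w],\,u_w\big),\qquad g(i,u)=(1-\a)G(i^1)+\frac{\a\,\E w^2}{2L},$$
where $[\,\cdot\,]$ denotes projection onto $[0,1]$. This problem belongs to $\cL$. Projection does not decrease $G$, so $\E\big[G([t+w])+w^2/(2L)\big]\ge G(t)$ for $t\in X_1$, with equality for $w=0$. Hence $J^*(i)=G(i^1)$.

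Let $M(t)=\min\{\tilde J(i)\,|\,i^1=t\}$, and let $F$ be the largest function on $X_1$ such that $F\le M$ and $F(t)+t^2/(2L)$ is convex. The function $G-\delta$ has both properties, and $M\le G+\delta$, so $|F-G|\le\delta$. By the formula for a convex envelope in one dimension, $F(t)$ is the minimum of $\E[M(t+w)+w^2/(2L)]$ over zero mean $w$ with at most two values and with $t+w\in X_1$. Each such $w$ is available to the controller, along with vectors $u_w$ that attain $M(t+w)$. Therefore
$$(T\tilde J)(i)\le(1-\a)G(i^1)+\a F(i^1)\le F(i^1)+\delta/\tau.$$
Combining this with $F(i^1)\le\tilde J(i)$ and Eq.~\eqref{eq:fixed}, we obtain
\begin{equation}\label{eq:sub}
\E F(Z_i^1)-F(i^1)\ge-\delta/\tau,\qquad\hbox{for all }i\in X.
\end{equation}

\emph{Contact points.} Fix an interval $I=(\mu-L/4,\mu+L/4)\subset[\frac14,\frac34]$, and take $\xi=\mu+L/2$. Call $t\in X_1$ a contact point if it maximizes
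$$F(t)-\tfrac12G(t)-st$$
over $X_1$ for some $s\in[\frac18,\frac38]$. This expression is within $\delta$ of the concave function $\frac12G(t)-st$. The latter has its maximum at $t^*=\xi-2Ls$, which is in the closure of $I$, and is lower by $r^2/(4L)$ at distance $r\le L/4$ from $t^*$. It is thus lower by at least $2.5\cdot10^{-5}L$ at distances exceeding $L/100$, and by less than $10^{-7}L$ at the point of $X_1$ nearest to $t^*$. Since $2\delta\le2\cdot10^{-5}L$, every contact point $t$ is within $L/100$ of $I$. In particular,
\begin{equation}\label{eq:where}
0.24L\le\xi-t\le0.76L.
\end{equation}

At such a point, the second difference of $F-\frac12G$ with step $1/N$ is at least $-1/(LN^2)+1/(2LN^2)=-1/(2LN^2)$. Any $s$ for which $t$ is a maximizer lies between the forward and the backward difference quotients of $F-\frac12G$ at $t$, hence in an interval of length at most $1/(2LN)$. These intervals cover $[\frac18,\frac38]$, so there are at least $LN/2$ contact points.

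Let $t$ be a contact point, with associated slope $s$. By Eq.~\eqref{eq:where}, $G''=-1/L$ on $[t-L/5,t+L/5]$. Using the concavity of $G$ and the inequality $\chi_{L/5}\ge\chi_L/5$, we have for all $\Delta$,
$$G(t+\Delta)-G(t)\le G'(t)\Delta-\frac{\chi_{L/5}(|\Delta|)}{2L}\le G'(t)\Delta-\frac{\chi_L(|\Delta|)}{10L}.$$
Since $t$ is a maximizer, it follows that whenever $t+\Delta\in X_1$,
$$F(t+\Delta)-F(t)\le\zeta\Delta-\frac{\chi_L(|\Delta|)}{20L},\qquad\hbox{where }\zeta=s+\tfrac12G'(t)\ge\tfrac18+0.12>\tfrac15.$$
By Eq.~\eqref{eq:sub}, every state $i$ with $i^1=t$ satisfies
\begin{equation}\label{eq:oneside}
-\zeta\,(\E Z_i^1-t)+\frac1{20L}\,\E\chi_L(|Z_i^1-t|)\le\frac\delta\tau.
\end{equation}

\emph{Both signs.} The symmetric argument, with $\xi=\mu-L/2$ and $s\in[-\frac38,-\frac18]$, gives at least $LN/2$ points within $L/100$ of $I$ at which Eq.~\eqref{eq:oneside} holds with some $\zeta<-\frac15$. The distribution of $Z_i$ is the same in the two arguments, since it depends only on the architecture. Hence Eq.~\eqref{eq:coord} holds at every point common to the two sets. Both sets lie in an interval that contains at most $0.52LN+1$ points of $X_1$, of which at most $0.02LN+2$ are outside $I$. So they have at least $0.46LN-3\ge0.4LN$ common points in $I$. Finally, $[\frac14,\frac34]$ contains $\lfloor1/L\rfloor\ge1/(2L)$ disjoint intervals $I$, which gives at least $N/5$ values of $t$.
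\end{proof}

\begin{proposition}[Lower Bound on the Error]\label{prop:lower}
Let $N$ be sufficiently large in terms of $d$, $m$, $\a$. For every $(m,k)$-architecture:
\begin{itemize}
\item[(a)] Some problem in $\cL$ has $\|\tilde J-J^*\|\gtrsim\min\{1,\tau^\beta m^{-1/d}\}$.
\item[(b)] Some problem in $\cS$ has $\|\tilde J-J^*\|\gtrsim\tau\,m^{-2(1-\theta)/d}$.
\item[(c)] If $k\le d$, condition \eqref{eq:cond} holds, and all footprints have diameter at most $Am^{-1/d}$, where $A\ge1$, then some problem in $\cL$ has $\|\tilde J-J^*\|\gtrsim\min\{1,\tau m^{-1/d}\}$. In this part, the hidden factor and the required size of $N$ may also depend on $A$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $h=m^{-1/d}$, and let $Y$ consist of the barycenters $\bar y_x=\sum_jd_{xj}\,j$, $x\in\mathcal A$. For a state $i$, let $\bar Z_i=\bar y_x$ with probability $\phi_{ix}$. Then $\bar Z_i$ has at most $k$ values, $\E\bar Z_i=\E Z_i$, and by convexity, $\E\chi_L(|\bar Z_i-i|)\le\E\chi_L(|Z_i-i|)$.

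Suppose that $0<\rho\le L$ and that at least $(N/5)^d$ states satisfy
\begin{equation}\label{eq:half}
|\E Z_i-i|\le\frac{\rho^2}{2L},\qquad\E\chi_L(|Z_i-i|)\le\frac{\rho^2}2.
\end{equation}
Let $W$ be the union of the open cubes of side $1/N$ centered at these states, and use $Z=\bar Z_i$ for $z$ in the cube of $i$. If $N\ge2\sqrt d\,L/\rho^2$, then Eq.~\eqref{eq:rep} holds on $W$, so Prop.~\ref{prop:cover} applies. In each part below, $\rho$ and $L$ do not depend on $N$ or on the architecture.

(a) Let
$$L=\tfrac12\min\big\{1,\ h(c_0\sqrt\tau)^{1/(1-\theta)}\big\},\qquad\rho=L/\sqrt\tau,$$
so that $\rho<c_0h^{1-\theta}L^\theta$. If the error were at most $10^{-5}L/d$ throughout $\cL$, Prop.~\ref{prop:extract} would give Eq.~\eqref{eq:half}, contradicting Prop.~\ref{prop:cover}(a).

(b) Fix a state $i$ and a function $V$ on $[0,1]^d$ whose gradient is $1$-Lipschitz and has norm at most $1$. Consider the problem with one control, where every state $j$ moves to $i$ at cost $V(j)-\a V(i)$. Then $J^*=V$, and Eq.~\eqref{eq:fixed} gives
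$$\tilde J(i)-J^*(i)=\tau\big(\E V(Z_i)-V(i)\big).$$
Assume that the error is at most $\delta$ throughout $\cS$. Taking $V$ to be linear, and then $V(z)=|z-i|^2/(2\sqrt d)$, we obtain $b\le\delta/\tau$ and $\sigma^2\le2\sqrt d\,\delta/\tau$. Let $L=1$ and $\rho=\frac12c_0h^{1-\theta}$. For $\delta=\tau\rho^2/(4\sqrt d)$, all states would satisfy Eq.~\eqref{eq:half}, contradicting Prop.~\ref{prop:cover}(a).

(c) Choose $c\in(0,1]$ such that $(2A)^{dk}\big(c/(2A)\big)^{d-k+1}<c_0$ for all $k\le d$, and let
$$\rho=2Ah,\qquad L=\frac{\rho^2}{ch},\qquad L'=\tfrac12\min\{1,c\tau h\}.$$
Assume that the error is at most $10^{-5}L'/d$ throughout $\cL$. By Prop.~\ref{prop:extract} with $L'$ in place of $L$, at least $(N/5)^d$ states satisfy $|\E\bar Z_i-i|\le ch/2=\rho^2/(2L)$. By condition \eqref{eq:cond}, $\bar y_x$ lies in the convex hull of the footprint of $x$, so $|\bar Z_i-i|\le\rho/2$. For large $N$, Eq.~\eqref{eq:rep} and the inequality $|Z-z|\le\rho$ therefore hold on the cubes around these states. Since $\rho/h=2A$ and $\rho/L=c/(2A)$, this contradicts Prop.~\ref{prop:cover}(b).
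\end{proof}

Propositions \ref{prop:upper} and \ref{prop:lower} together prove Eqs.~\eqref{eq:mainL} and \eqref{eq:mainS}. The following example describes the simplest case that lies strictly between hard aggregation and interpolation.

\begin{example}[Two Aggregate States per Point of the Plane]
Let $d=k=2$, so that $\theta=1/6$. For the class $\cL$, the construction uses
$$L=h\tau^{3/5},\qquad R_1=h\tau^{1/5},\qquad s_1=h\tau^{-1/5}.$$
Up to reflections, the representative states form three grids of equal density, with cells of sizes $h\times h$, $R_1\times s_1$, and $s_1\times R_1$. A state $z$ is usually sent to a corner $y_0$ of its square cell. With probability $O(\tau^{-1/5})$, it is sent instead to a point at a distance of order $R_1$, which lies within $s_1$ of the ray from $y_0$ through $z$. This gives $b\lesssim h\tau^{-2/5}$ and $\sigma\lesssim h\tau^{1/10}$, so both $\tau b$ and $\sigma\sqrt\tau$ are $O(h\tau^{3/5})$.

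The largest footprints now have diameter of order $R_1$. Relative to hard aggregation, the guarantee $\tau\epsilon$ thus deteriorates from order $h\tau$ to order $h\tau^{6/5}$, while the actual worst-case error improves from order $h\tau$ to order $h\tau^{3/5}$.
\end{example}

We note that our lower bounds concern architectures that serve a whole class of problems, and that an architecture fitted to a single problem may do better. Moreover, their constants depend on $d$ in a way that we have not tried to optimize. The problems used in Prop.~\ref{prop:extract} involve both control and randomness, and it remains open whether the exponent $\beta$ can be lowered for deterministic nonexpansive systems, or for systems without control.

\end{document}
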